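\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\L}{\textsf{L}}
\newcommand{\NL}{\textsf{NL}}
\newcommand{\NC}{\textsf{NC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}

\title{Separating Reachability from Connectivity\\ in Monotone Massively Parallel Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Massively Parallel Computation} (MPC) model, many graph problems fall into two equivalence classes identified by Nanongkai and Scquizzato, one containing undirected connectivity and the other directed reachability. Both classes are solvable in $O(\log n)$ rounds, and both are conjectured to need that many. It is not known whether a further reduction could merge them.

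We prove, with no hardness assumption, that no \emph{monotone} reduction can do so. In a monotone algorithm every word that a machine produces is a nondecreasing function of the words it holds. Local computation is otherwise unrestricted. For randomized monotone algorithms on $n$-node graphs, with polynomial total memory and local memory $n^{\delta}$ for any constant $0<\delta<2$, we show the following.
\begin{itemize}
\item Directed $st$-reachability takes $\Theta(\log n)$ rounds, even with a one-round oracle for undirected $st$-connectivity on graphs of any polynomial size. The oracle may even test polynomial-size linear systems for inconsistency, with the equations selected monotonically and a different field in each call. The lower bound extends to strong connectivity, and to exact shortest path and diameter in unweighted undirected graphs.
\item Without the oracle, undirected $st$-connectivity takes $\Theta(\log n)$ rounds.
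\end{itemize}
The range $\delta<2$ is optimal. The unrestricted conjectures remain open.
\end{abstract}

\section{Introduction}

The \emph{Massively Parallel Computation} (MPC) model~\cite{KSV,BKS} describes a cluster of machines, each too small to hold the input, that alternate between local computation and exchanges of messages. Its main cost measure is the number of rounds. When a machine holds $n^{1-\epsilon}$ words, the best algorithms known for many basic problems on $n$-node graphs take $O(\log n)$ rounds. Matching lower bounds for all algorithms are out of reach: with polynomially many machines, any super-constant bound would place the problem outside $\NC^1$~\cite{RVW}.

Nanongkai and Scquizzato~\cite{NS} organized these problems by constant-round reductions that use polynomial total memory. They obtained two equivalence classes. The first corresponds to the space class $\L$, and contains undirected connectivity, bipartiteness, and planarity. The second corresponds to $\NL$, and contains directed reachability, unweighted shortest path, and diameter. They conjectured that neither class admits $o(\log n)$-round algorithms, and proposed the conjecture about $\NL$ as the safer basis for conditional lower bounds.

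That proposal rests on the two classes being different. A constant-round reduction from reachability to connectivity would leave one class and one conjecture. It is not clear that even $\L\neq\NL$ excludes such a reduction, because an MPC reduction is far stronger than a many-one reduction. It can make polynomially many calls at once, build new calls from the answers, and apply arbitrary functions to polynomially many words between calls.

In this paper we ask how much such calls can help, and we answer the question for monotone algorithms. These include repeated squaring of Boolean and $(\min,+)$ matrices, Bellman--Ford, and minimum-label propagation. They also include many of the reductions in~\cite{NS}, such as those between bipartiteness and $st$-connectivity, from connected components to $st$-connectivity, and between reachability and testing whether a distance is at most a given value.

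\subsection{Summary of Contributions}

All lower bounds below concern monotone algorithms, defined in Section~\ref{sec:model}, with local memory $n^\delta$ for a constant $0<\delta<2$. The algorithms may be randomized and non-uniform, and their words may be real numbers. At $\delta=2$ one machine holds the whole graph.

\begin{enumerate}
\item {\bf Separation of the two classes:} With polynomial total memory, $st$-reachability requires $\Omega(\log n)$ rounds even if undirected $st$-connectivity on polynomial-size graphs costs one round (Theorem~\ref{thm:main}). Thus the oracle saves at most a constant factor. This remains true with oracles for bipartiteness, planarity, and polynomial-size monotone span programs over any mixture of fields. It also holds for strong connectivity, directed cycle detection, shortest path, and diameter (Corollary~\ref{cor:class}).

\item {\bf The connectivity conjecture for monotone algorithms:} With polynomial total memory and no oracle, undirected $st$-connectivity requires $\Omega(\log n)$ rounds (Theorem~\ref{thm:main}).

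\item {\bf A tight tradeoff:} If the algorithm and each oracle instance may have size $M$, where $n^3\le M\le n^{\log n}$, then reachability takes $\Theta(\log^2 n/\log M)$ rounds (Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}).

\item {\bf Limited non-monotonicity:} The lower bounds survive if a coordinator runs $\nu\log n$ monotone algorithms in turn, choosing each from the one-bit answers of the earlier ones, for a constant $\nu$ with $\delta+2\nu<2$. Some single run must then be slow. With $2\log n+O(1)$ runs, monotonicity is no longer a restriction (Proposition~\ref{prop:general}).
\end{enumerate}

Monotonicity is a real restriction. Non-monotone algorithms solve connectivity in $O(1)$ rounds when $\delta>1$~\cite{LMSV}, and reachability has non-monotone randomized reductions to linear algebra~\cite{Wig}. Our bounds also say nothing about the one cycle vs.\ two cycles promise problem, whose instances all have the same number of edges.

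\subsection{Related Work}

Roughgarden et al.~\cite{RVW} prove an unconditional $\Omega(\log_S n)$ bound for connectivity with local memory $S$, which is a constant in our setting. Logarithmic bounds for connectivity and list ranking are known for restricted classes of algorithms, by work of Beame et al.~\cite{BKS}, Jacob et al.~\cite{JLS}, and Im and Moseley~\cite{IM}. Their restrictions, which concern how input tuples may be moved and combined, are different from ours. We know of no earlier super-constant MPC lower bound for reachability in the presence of a connectivity oracle.

The closest results come from monotone complexity. Karchmer and Wigderson~\cite{KW} show that $st$-connectivity needs depth $\Omega(\log^2 n)$ with fan-in two. Potechin~\cite{Pot} shows that reachability needs monotone switching networks of size $n^{\Omega(\log n)}$. Robere et al.~\cite{RPRC} extend this to real monotone span programs, and Pitassi and Robere~\cite{PR} to every field. Span programs over one field can be composed, so these results already give our tradeoff for deterministic reductions that consist \emph{only} of oracle calls over a \emph{single} field. They do not account for the machines, one of which may compute a function whose span programs have exponential size. Size lower bounds are known for several kinds of powerful monotone gates, including real gates~\cite{Pud,Juk} and slice gates~\cite{ABNPP}. Here the function has small monotone circuits, and the task is to bound the progress made in one round.

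Our proof draws on several known ideas. Its frame is Razborov's method of approximations~\cite{Raz85}. The passage to well-spread sets of inputs follows the lifting theorems of Garg et al.~\cite{GGKS} and Lovett et al.~\cite{LMMPZ}, and the use of Janson's inequality follows Rossman~\cite{Ros}. For oracle calls we use the rank method~\cite{Raz90}, its connection to Nullstellensatz designs~\cite{PR}, and a design for the induction principle, of the kind studied by Buss and Pitassi~\cite{BP}. What we add is an invariant, the \emph{radius} of an approximator, that grows by only a constant factor at both machines and oracle calls of polynomial size. This requires a rank bound that holds on arbitrary large, well-spread sets of inputs.

The coordinator is a decision tree with monotone queries, as in Amireddy et al.~\cite{AJS}. We handle it by a chain argument of the type used for circuits with few negations by Amano and Maruoka~\cite{AM}. Karde\c{s}~\cite{Kar}, who also uses disjoint copies of a hard function, and Andrades~\cite{And} have recently handled logarithmically many negations. We claim no novelty for this step.

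\section{Preliminaries}

Logarithms are to base two. We write \emph{$st$-reachability} for the directed problem and \emph{$st$-connectivity} for the undirected one.

\subsection{Monotone MPC Computations}\label{sec:model}

Give each possible edge a fixed input slot, and give each word that might be stored or sent in a round a slot of its own. An empty slot has a value smaller than every word. An MPC algorithm is \emph{monotone} if the content of each slot is a nondecreasing function of the slots that the machine writing it had at the start of the round. Quantities that decrease when edges are added, such as distances, are stored with a minus sign.

Adding an edge to the input never empties a slot. Hence every slot that is ever used is used on the complete graph, and with local memory $S$ each slot depends on $O(S)$ slots of the previous round. We may therefore work with the following circuits, which also include the oracle.

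\begin{definition}
A \emph{network} with \emph{memory} $S$ and \emph{budget} $M$ is an acyclic circuit with one output and at most $M$ real-valued gates, of three kinds.
\begin{itemize}
\item A \emph{source} is a constant or the indicator of an edge.
\item A \emph{local gate} applies an arbitrary nondecreasing function to at most $S$ earlier gates.
\item A \emph{linear gate} has a field and a fixed list of at most $M$ linear equations over it. Each equation is controlled by an earlier gate, and is \emph{active} when that gate is positive. The linear gate has value $1$ if the active equations have no common solution, and $0$ otherwise.
\end{itemize}
Sources have depth zero. The number of \emph{rounds} is the depth of the network.
\end{definition}

Every gate is a nondecreasing function of the input graph. An $O(\log n)$-round monotone MPC algorithm with polynomial total memory gives a network with polynomial budget and no linear gates.

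Linear gates are monotone span programs, stated in terms of equations. They decide $st$-connectivity in any graph whose edges are controlled by earlier gates: take $\xi_s=1$, $\xi_t=0$, and $\xi_u=\xi_v$ for each edge $\{u,v\}$. The equations $\xi_u+\xi_v=1$ over $\mathbb F_2$ detect non-bipartiteness. The algebraic Hanani--Tutte criterion~\cite{Tut} detects non-planarity with one equation over $\mathbb F_2$ for each pair of disjoint edges. Parallel $st$-connectivity calls give graph connectivity, cycle detection, minimum-identifier component labels, and the number of components in $O(1)$ rounds.

\begin{definition}
A \emph{monotone algorithm with $\tau$ phases of $r$ rounds} is a binary decision tree of height at most $\tau$. Each inner node holds a network with at most $r$ rounds, and branches on whether its output is positive. Each leaf holds an answer. Bounds on memory and budget apply to each network separately. A \emph{randomized} algorithm is a distribution over such trees that errs with probability at most $1/3$ on every input.
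\end{definition}

An ordinary monotone MPC algorithm for a decision problem has one phase.

\subsection{Combinatorial Background}

A \emph{sunflower} with $p$ petals is a family of $p$ distinct sets whose pairwise intersections all equal one set, its \emph{kernel}.

\begin{lemma}[\cite{ER}]\label{lem:sunflower}
For $j\ge1$, every family of more than $j!\,(p-1)^j$ sets of size $j$ contains a sunflower with $p$ petals.
\end{lemma}

\begin{lemma}[Janson's inequality, see~\cite{JLR}]\label{lem:janson}
Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite set $U$, and let $W\subseteq U$ be uniformly random. Put $\mu=\sum_{T\in\mathcal F}2^{-|T|}$ and $\Delta=\sum 2^{-|T\cup T'|}$, where the second sum is over ordered pairs of intersecting members, equal pairs included. Then $W$ contains no member of $\mathcal F$ with probability at most $\exp(-\mu^2/(2\Delta))$.
\end{lemma}

The next fact about standard monomials is also known (see, e.g.,~\cite{ARS}).

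\begin{lemma}\label{lem:monomials}
For every field and every $Y\subseteq\{0,1\}^U$ there is a family $\cD$ of $|Y|$ subsets of $U$, closed under taking subsets, such that the monomials $\prod_{v\in T}y_v$, $T\in\cD$, are linearly independent as functions on $Y$.
\end{lemma}

\begin{proof}
Order the subsets of $U$ by their values as binary numbers. Put $T$ in $\cD$ if, on $Y$, its monomial is not a linear combination of earlier ones. The chosen monomials form a basis of the functions on $Y$. If $T\notin\cD$ and $v\notin T$, multiply the relation for $T$ by $y_v$. Since $T'\cup\{v\}$ precedes $T\cup\{v\}$ whenever $T'$ precedes $T$, we get $T\cup\{v\}\notin\cD$.
\end{proof}

\section{Paths, Cuts, and Monotone Networks}\label{sec:core}

In this section we show that a network with few rounds almost never takes a larger value on a random path than on a random graph with an $s$--$t$ cut. Informally, each gate behaves as if it used only facts of the form ``$u$ reaches $v$ within $\ell$ steps.'' We bound the growth of $\ell$ from one round to the next.

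\subsection{The Hard Instances}

Take layers $V_0=\{s\},V_1,\dots,V_k,V_{k+1}=\{t\}$, where $|V_i|=m$ for $1\le i\le k$. Edges go only from a layer to the next one. In the undirected case their directions are ignored.

A \emph{path} $x$ is a set consisting of one node from each of $V_1,\dots,V_k$, and $P_x$ is the graph formed by the corresponding $k+1$ edges from $s$ to $t$. A \emph{fragment} is a subset of a path. A \emph{coloring} $y$ gives each node a color in $\{0,1\}$, with $y_s=1$ and $y_t=0$. Nodes $u\in V_a$ and $v\in V_b$ with $a<b$ form a \emph{conflict of length $b-a$} if
\[
(y_u,y_v)=(1,0)\ \text{ in the directed case},\qquad y_u\ne y_v\ \text{ in the undirected case}.
\]
The graph $Q_y$ has all edges between consecutive layers whose ends do not conflict. It has no path from $s$ to $t$. For a gate $g$ we write $g(x)$ and $g(y)$ for its values on $P_x$ and $Q_y$.

\begin{proposition}\label{prop:core}
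Fix $\gamma\in(0,1/10]$ and let $m$ be sufficiently large. Let $M\ge m$ and $r\ge1$, put $d=\lceil 2\log M/(\gamma\log m)\rceil$, and suppose that
\[
2^{17dr}\le k\le m^\gamma .
\]
Let $g$ be the output of a network with memory $m^{2-6\gamma}$, budget $M$, and at most $r$ rounds. In the undirected case, assume that it has no linear gates. Then, for independent uniform $x$ and $y$,
\[
\Pr[g(x)>g(y)]\le 3/M+2m^{\gamma-1}.
\]
\end{proposition}

The proof takes the rest of the section. Set
\[
R=m^{1-\gamma},\qquad \eta=M^{-2}m^{-2d},\qquad p=\lceil 2^d\ln(d/\eta)\rceil,\qquad q=pd .
\]
The hypotheses give $M^2\le m^{\gamma d}$, $2^d\le m^{\gamma/17}$, and $2\le d\le\log m$. In particular $\ln(1/\eta)=O(\log^2m)$. So, for large $m$,
\begin{equation}\label{eq:params}
q\le m^\gamma,\qquad 2^{d+1}\le m^\gamma,\qquad \exp(-R/(16k))<\eta .
\end{equation}
There are at most $(km+1)^d\le m^{2d}$ fragments of size at most $d$.

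Call $y$ \emph{$\ell$-smooth} on a fragment $\alpha$ if $\alpha\cup\{s,t\}$ contains no conflict of length at most $\ell$. This property is preserved when $\alpha$ or $\ell$ is made smaller. Given the colors on $\alpha$, the \emph{preferred color} of a layer not met by $\alpha\cup\{s,t\}$ is the color of the node of $\alpha\cup\{s,t\}$ in the nearest layer, with ties broken toward $s$.

\begin{lemma}\label{lem:extend}
Let $y$ be $2\ell$-smooth on $\alpha$, and let $v$ lie in a layer not met by $\alpha\cup\{s,t\}$. If $v$ has the preferred color of its layer, then $y$ is $\ell$-smooth on $\alpha\cup\{v\}$.
\end{lemma}

\begin{proof}
Let $u$ be the node whose color $v$ copies. Suppose that $v$ conflicts with a node $w\in\alpha\cup\{s,t\}$ at most $\ell$ layers away. Then $u\ne w$, and $u$ is at least as close to $v$ as $w$ is. Hence $u$ and $v$ lie on the same side of $w$, and $u$ conflicts with $w$ at length at most $2\ell$, a contradiction.
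\end{proof}

\subsection{Approximators and Boxes}

We shall process the gates in topological order, discarding a few paths and colorings at each gate. Those not yet discarded are \emph{surviving}.

\begin{definition}
An \emph{approximator of radius $\ell$} for a gate $g$ is a family $\cA$ of fragments of size at most $d$, with $\emptyset\in\cA$, together with a map $\varphi\colon\cA\to\mathbb R$, such that:
\begin{enumerate}
\item[(A1)] every surviving path $x$ contains some $\beta\in\cA$ with $g(x)\le\varphi(\beta)$;
\item[(A2)] if a surviving coloring $y$ is $\ell$-smooth on $\beta\in\cA$, then $g(y)\ge\varphi(\beta)$;
\item[(A3)] no $p$ members of $\cA$ of equal size form a sunflower.
\end{enumerate}
\end{definition}

An approximator stays valid when the radius is increased or more inputs are discarded. By (A3) and Lemma~\ref{lem:sunflower}, for every fragment $\kappa$ and every $j\ge1$,
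\begin{equation}\label{eq:sparse}
\bigl|\{\beta\in\cA:\ \kappa\subseteq\beta,\ |\beta\setminus\kappa|=j\}\bigr|\le q^j .
\end{equation}

For a fragment $\alpha$, let $F\subseteq\{1,\dots,k\}$ index the layers that it misses. Put $f=|F|$ and $U=\bigcup_{i\in F}V_i$.

\begin{definition}
An \emph{$\ell$-box} is a triple $(\alpha,X,Y)$, where $\alpha$ is a fragment with $|\alpha|<d$, such that:
\begin{enumerate}
\item[(B1)] $X$ is a set of at least $m^{f-d}$ surviving paths containing $\alpha$, and every node set $\beta$ disjoint from $\alpha$ is contained in at most $R^{-|\beta|}|X|$ of them;
\item[(B2)] $Y$ is a set of more than $\eta2^{|U|}$ surviving colorings that agree outside $U$ and are $2^{16d}\ell$-smooth on $\alpha$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hit}
Let $(\alpha,X,Y)$ be a box, let $X'\subseteq X$ have size at least $|X|/2$, and let $\cW$ be a family of more than $\eta2^{|U|}$ subsets of $U$. Then $x\setminus\alpha\subseteq W$ for some $x\in X'$ and $W\in\cW$.
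\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:janson} to the sets $x\setminus\alpha$, $x\in X'$, which have size $f\ge k-d>0$. A fixed set of $j$ nodes of $U$ lies in at most a fraction $2R^{-j}$ of them. Summing over the possible intersections of two members gives
\[
\frac{\Delta}{\mu^2}\le\sum_{j\ge1}\binom fj\,2^j\cdot 2R^{-j}\le\frac{8k}{R}.
\]
By~\eqref{eq:params}, fewer than $\eta2^{|U|}$ subsets of $U$ contain none of these sets.
\end{proof}

We next show that if the inputs of a gate have radius $\ell$, then the gate cannot be larger on all paths of an $\ell$-box than on all of its colorings.

\subsection{Local Gates}

The exponent two in the memory bound arises here. A local gate has too few inputs to take account of a typical \emph{pair} of nodes of the path.

\begin{lemma}\label{lem:local}
Let $g$ be a local gate whose inputs have approximators of radius $\ell$. In every $\ell$-box $(\alpha,X,Y)$ there are $x\in X$ and $y\in Y$ with $g(x)\le g(y)$.
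\end{lemma}

\begin{proof}
Call $x\in X$ \emph{crowded} if it contains a member $\beta$ of one of the input approximators with $|\beta\setminus\alpha|\ge2$. There are at most $2^d$ choices of $\beta\cap\alpha$. By~\eqref{eq:params}, \eqref{eq:sparse}, and (B1), the fraction of crowded paths is at most
\[
m^{2-6\gamma}\,2^d\sum_{j\ge2}(q/R)^j\le m^{2-6\gamma}\,2^{d+1}m^{4\gamma-2}\le m^{-\gamma}\le\tfrac12 .
\]

All colorings in $Y$ agree on $\alpha$, so they define the same preferred colors. For $y\in Y$, let $W_y$ be the set of nodes of $U$ that have the preferred color of their layer. The sets $W_y$ are distinct. Lemma~\ref{lem:hit} thus gives an uncrowded $x\in X$ and a coloring $y\in Y$ with $x\setminus\alpha\subseteq W_y$.

Let $g'$ be an input of $g$. By (A1), its approximator has a member $\beta\subseteq x$ with $g'(x)\le\varphi(\beta)$. Since $|\beta\setminus\alpha|\le1$, Lemma~\ref{lem:extend} shows that $y$ is $\ell$-smooth on $\beta$. By (A2), $g'(x)\le g'(y)$. This holds for every input, and $g$ is nondecreasing.
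\end{proof}

\subsection{Linear Gates}

In this subsection the graphs are directed. The colors along a path must drop from $1$ to $0$ at some edge. We first construct a signed distribution of color strings under which no test that reads few positions detects a short drop.

A \emph{subcube of width $h$} is a set of binary strings defined by fixing at most $h$ positions. It has an \emph{$\ell$-drop} if its conditions include $w_a=1$ and $w_b=0$ with $0<b-a\le\ell$. For a function $\lambda$ on strings and a set $C$ we write $\lambda(C)=\sum_{w\in C}\lambda(w)$.

\begin{lemma}\label{lem:design}
Let $h,\ell\ge1$ be integers. Let $\rho$ be a partial assignment of bits to the positions $0,\dots,k+1$, defined at both ends, such that $j-i>2^h\ell$ whenever $i<j$, $\rho_i=1$, and $\rho_j=0$. Then there is an integer-valued function $\lambda$, supported on strings that extend $\rho$, whose values sum to $1$ and which satisfies $\lambda(C)=0$ for every subcube $C$ of width $h$ with an $\ell$-drop.
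\end{lemma}

\begin{proof}
Define functions $D_h$ on strings of length $2^h$. Let $D_1$ be the unit mass on $10$, and let
\[
D_{h+1}=D_h\otimes\mathbf 0+\mathbf 1\otimes D_h-D_h\otimes D_h .
\]
Here $\mathbf 0$ and $\mathbf 1$ are the unit masses on the constant strings of length $2^h$, and $\otimes$ concatenates strings and multiplies their weights. By induction, $D_h$ has total mass $1$ and is supported on strings that start with $1$ and end with $0$.

We claim that $D_h(C)=0$ for every subcube $C$ of width $h$ with a $1$-drop. For $h=1$ there is no such subcube. Let $C$ have width $h+1$. If the drop crosses the middle, all three terms vanish, since their middle bits are $00$, $11$, and $01$. Suppose that the drop is in the left half. Then the second term vanishes. If $C$ fixes a position in the right half, it fixes at most $h$ in the left half, and the other two terms vanish by induction. Otherwise those two terms cancel. A drop in the right half is handled in the same way, with the first two terms exchanged.

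Now consider consecutive positions $i<j$ in the domain of $\rho$. If $(\rho_i,\rho_j)=(1,0)$, cut $\{i,\dots,j\}$ into $2^h$ consecutive blocks of at least $\ell$ positions each. Make the string constant on each block, and weight the block values by $D_h$. In all other cases, give the positions between $i$ and $j$ the value $\rho_i$, with weight one. Let $\lambda$ be the product of these weights over all intervals. It has total mass $1$.

Let $C$ have width $h$ and an $\ell$-drop at $(a,b)$. We may assume that $C$ contains a string $w$ in the support of $\lambda$. Then $w_cw_{c+1}=10$ for some $a\le c<b$. This can happen only between two adjacent blocks of one interval. Since $b-a\le\ell$, position $a$ lies in the first of these blocks and $b$ in the second. The value $\lambda(C)$ is a product over the intervals, and the factor of this interval is zero by the claim.
\end{proof}

The third term of the recursion has a rise from $0$ to $1$ at adjacent positions. This is harmless only in the directed case, and it is where the two problems part.

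\begin{lemma}\label{lem:linear}
In the directed case, let $g$ be a linear gate whose inputs have approximators of radius $\ell$. In every $\ell$-box $(\alpha,X,Y)$ there are $x\in X$ and $y\in Y$ with $g(x)\le g(y)$.
\end{lemma}

\begin{proof}
Suppose not. Then $g=1$ on $X$ and $g=0$ on $Y$. We work over the field of $g$, with matrices indexed by $X\times Y$. Let $z=z(x,y)$ be the string of colors along the path, indexed by the layers $0,\dots,k+1$. Outside $F$ it equals a fixed partial assignment $\rho$.

\medskip\noindent\emph{A decomposition of the all-ones matrix.}
Write the equations of $g$ as $\Lambda_e(\xi)=0$, with $\Lambda_e$ affine, and let $g_e$ control equation $e$. For $x\in X$ the active equations are inconsistent. So there are coefficients $\sigma_e(x)$, zero for inactive equations, with $\sum_e\sigma_e(x)\Lambda_e\equiv1$. For $y\in Y$ choose a solution $\xi(y)$ of the active equations, and put $\omega_e(y)=\Lambda_e(\xi(y))$. Then
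\[
\sum_e\sigma_e(x)\,\omega_e(y)=1\qquad\text{for all }(x,y)\in X\times Y .
\]

If $\sigma_e(x)\ne0$, then $g_e(x)>0$. By (A1) we can choose a member $\beta\subseteq x$ of the approximator of $g_e$ with $\varphi(\beta)>0$. If $\omega_e(y)\neq0$, then $g_e(y)\le0$, so by (A2) the coloring $y$ is not $\ell$-smooth on any such $\beta$.

Partition the nonzero rows of the $e$-th term by the chosen $\beta$. Within each part, partition the nonzero columns by their first conflict of length at most $\ell$ in $\beta\cup\{s,t\}$. This writes the all-ones matrix as a sum of at most
\[
M\cdot m^{2d}\cdot(d+2)^2\le m^{3d+1}
\]
matrices of rank one, which we call \emph{pieces}. Each piece has layers $a,b$ with $0<b-a\le\ell$ such that $z_a=1$ and $z_b=0$ on its whole support.

\medskip\noindent\emph{A matrix of small rank.}
Put $h=16d$. By (B2), Lemma~\ref{lem:design} applies to $\rho$. With the resulting $\lambda$, define
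\[
\Psi(z)=\sum_w\lambda(w)\prod_{i\in F}(z_i+w_i-1),\qquad A(x,y)=\Psi(z(x,y)).
\]
The polynomial $\Psi$ is multilinear, and its coefficient of $\prod_{i\in F}z_i$ is $1$.

Fix a piece, with layers $a,b$, and put $J=F\setminus\{a,b\}$. On the support of the piece, the factor of $a$ equals $w_a$ if $a\in F$. If $a\notin F$, then $w_a=\rho_a=1$ throughout the support of $\lambda$. Likewise, the factor of $b$ equals $w_b-1$ if $b\in F$, and otherwise $w_b=0$ throughout. Hence, on the support of the piece,
\[
\Psi(z)=\pm\sum_{I\subseteq J}(-1)^{|I|}\,\lambda\bigl(\{w:\ w_a=1,\ w_b=0,\ w_i=0\text{ for }i\in I\}\bigr)\prod_{i\in J\setminus I}z_i ,
\]
where the sign depends only on whether $b\in F$. The terms with $|I|\le h-2$ vanish. So the right-hand side is a polynomial of degree at most $f-h+1$.

As a matrix, the monomial $\prod_{i\in T}z_i$ has rank at most $m^{|T|}$, since row $x$ depends only on the nodes of $x$ in the layers of $T$. Because $k\le\sqrt m$, the matrix of the right-hand side has rank at most
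\[
\sum_{j\ge h-1}k^jm^{f-j}\le2m^{f-(h-1)/2}.
\]
Entrywise multiplication by a rank-one matrix does not increase rank, and $A$ is the sum of its entrywise products with the pieces. Therefore
\begin{equation}\label{eq:rank}
\rank A\le m^{3d+1}\cdot2m^{f-(h-1)/2}=2m^{f-5d+3/2}.
\end{equation}

\medskip\noindent\emph{The same matrix has large rank.}
View $Y$ as a subset of $\{0,1\}^U$, and take $\cD$ from Lemma~\ref{lem:monomials}. Then $|\cD|>\eta2^{|U|}$. More than half of the paths $x\in X$ satisfy $x\setminus\alpha\in\cD$. Otherwise Lemma~\ref{lem:hit} would give a set $x\setminus\alpha\notin\cD$ contained in a member of $\cD$, which is impossible.

If $x\setminus\alpha\in\cD$, then row $x$ of $A$ is a multilinear polynomial in the variables $y_v$, $v\in x\setminus\alpha$, so all its monomials belong to $\cD$. The monomial of $x\setminus\alpha$ has coefficient $1$ in this polynomial and occurs in that of no other row. These rows are thus linearly independent. Hence $\rank A>|X|/2\ge m^{f-d}/2$, which contradicts~\eqref{eq:rank}.
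\end{proof}

\subsection{From One Round to the Next}

\begin{lemma}\label{lem:step}
Let $g$ be a gate of the network whose inputs have approximators of radius $\ell$. After discarding at most a fraction $M^{-2}$ of all paths and $2M^{-2}$ of all colorings, we can give $g$ an approximator of radius $2^{17d}\ell$.
\end{lemma}

\begin{proof}
Put $\ell'=2^{16d}\ell$. Start with the family $\cA$ of all fragments of size at most $d$. Among the finitely many values taken by $g$, let $\varphi(\alpha)$ be the largest $\theta$ such that
\begin{equation}\label{eq:quantile}
\Pr_y[\,y\text{ is surviving, is $\ell'$-smooth on $\alpha$, and has }g(y)<\theta\,]\le\eta .
\end{equation}
The least value of $g$ always qualifies.

\medskip\noindent\emph{Few paths violate (A1).}
Let $X_0$ be the set of surviving paths $x$ with $g(x)>\varphi(\alpha)$ for all $\alpha\in\cA$ contained in $x$. Suppose that $|X_0|>m^{k-\gamma d}$. Choose a fragment $\alpha$, of any size, that maximizes $R^{|\alpha|}\,|\{x\in X_0:\alpha\subseteq x\}|$, and let $X=\{x\in X_0:\alpha\subseteq x\}$. Comparison with the empty fragment gives
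\[
m^{k-\gamma|\alpha|}\ge R^{|\alpha|}|X|\ge|X_0|>m^{k-\gamma d}.
\]
Thus $|\alpha|<d$ and $|X|\ge m^{f-d}$. Comparison with the fragments containing $\alpha$ gives the rest of (B1).

On $X$ we have $g>\varphi(\alpha)$. So $g$ has a next value after $\varphi(\alpha)$, and that value fails~\eqref{eq:quantile}. This means that more than a fraction $\eta$ of all colorings are surviving, are $\ell'$-smooth on $\alpha$, and have $g(y)\le\varphi(\alpha)$. By averaging over the colors outside $U$, some set $Y$ of these satisfies (B2). We have found an $\ell$-box with $g(x)>g(y)$ for all its pairs, contrary to Lemma~\ref{lem:local} or Lemma~\ref{lem:linear}.

Hence $X_0$ is at most a fraction $m^{-\gamma d}\le M^{-2}$ of all paths, and we discard it. For every $\alpha\in\cA$ we also discard the colorings counted in~\eqref{eq:quantile} with $\theta=\varphi(\alpha)$. Their total fraction is at most $m^{2d}\eta=M^{-2}$. Now (A1) holds. Moreover, for all $\alpha\in\cA$ and all surviving $y$,
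\begin{equation}\label{eq:graded}
y\text{ is $2^{d-|\alpha|}\ell'$-smooth on }\alpha\quad\Longrightarrow\quad g(y)\ge\varphi(\alpha).
\end{equation}

\medskip\noindent\emph{Removing sunflowers.}
Suppose that members $\alpha_1,\dots,\alpha_p$ of the same size $i$ form a sunflower with kernel $\kappa$, and that $\alpha_1$ has the least value of $\varphi$ among them. Remove $\alpha_1$, and insert $\kappa$ with value $\varphi(\alpha_1)$. If $\kappa$ is already present, keep the larger of its two values. This preserves (A1).

To preserve~\eqref{eq:graded}, discard the colorings that are $2^{d-|\kappa|}\ell'$-smooth on $\kappa$ but are not $2^{d-i}\ell'$-smooth on any $\alpha_j$. To count them, fix colors on $\kappa$ that are $2^{d-|\kappa|}\ell'$-smooth. Applying Lemma~\ref{lem:extend} once for each node of $\alpha_j\setminus\kappa$ shows that some coloring of this set is $2^{d-i}\ell'$-smooth on $\alpha_j$. The sets $\alpha_j\setminus\kappa$ are disjoint, so their colors are independent. The discarded fraction is therefore at most $(1-2^{-d})^p\le\eta/d$.

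Each such step decreases $\sum_{\alpha\in\cA}|\alpha|$ and never removes $\emptyset$. After at most $dm^{2d}$ steps (A3) holds, and these steps discard at most a fraction $M^{-2}$ of the colorings. Finally,~\eqref{eq:graded} implies (A2) with radius $2^d\ell'=2^{17d}\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Sources have approximators of radius $1$. For a constant, take $\cA=\{\emptyset\}$ with that constant as its value. An edge that cannot occur in the layered graph is the constant $0$. For any other edge $(u,v)$, give value $0$ to $\emptyset$ and value $1$ to $\{u,v\}\setminus\{s,t\}$.

Apply Lemma~\ref{lem:step} to the remaining gates in topological order. In total we discard at most a fraction $1/M$ of the paths and $2/M$ of the colorings. The output $g$ receives an approximator $(\cA,\varphi)$ of radius $2^{17dr}\le k$.

Since $s$ and $t$ are $k+1$ layers apart, every coloring is $k$-smooth on $\emptyset$. So $g(y)\ge\varphi(\emptyset)$ for every surviving $y$. A surviving path $x$ has $g(x)\le\varphi(\emptyset)$ unless it contains a nonempty member of $\cA$. By~\eqref{eq:sparse}, a uniform path does so with probability at most $\sum_{j\ge1}(q/m)^j\le2m^{\gamma-1}$.
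\end{proof}

\section{Lower Bounds and Separations for Monotone Algorithms}

In this section we derive the round lower bounds, and then show how far their parameters can be pushed.

\subsection{The Two Equivalence Classes}

\begin{theorem}\label{thm:main}
Let $\delta,\nu>0$ be constants with $\delta+2\nu<2$. There is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $2\le k\le n^c$, and all $M\ge n$. Consider a randomized monotone algorithm with memory $n^\delta$, budget $M$, and at most $\nu\log n$ phases of $r\ge1$ rounds. Suppose that, on the $n$-node graphs in which the distance from $s$ to $t$ is $k+1$ or infinite, either
\begin{enumerate}
\item[(a)] it decides directed $st$-reachability, possibly using linear gates, or
\item[(b)] it decides undirected $st$-connectivity without linear gates.
\end{enumerate}
Then
\[
r\ge c\,\frac{\log k\,\log n}{\log M}.
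\]
In particular, without the promise on the distance, $r=\Omega(\log^2n/\log M)$, which is $\Omega(\log n)$ for every polynomial budget.
\end{theorem}

\begin{proof}
Choose $\gamma\in(0,1/10]$, and then $c_0>0$, so small that $\zeta=1-\nu-2c_0$ satisfies $\delta<\zeta(2-6\gamma)$ and $c_0<\gamma\zeta$. Put $m=\lfloor n^\zeta\rfloor$. We shall take $c\le c_0$, so that $n^\delta\le m^{2-6\gamma}$ and $k\le m^\gamma$ for large $n$. Pad every decision tree to a complete tree of height $\tau=\lfloor\nu\log n\rfloor$.

Take $K=2^{\tau+3}$ copies of the layered node set of Section~\ref{sec:core}, sharing only $s$ and $t$. They use at most $8n^{1-c_0}+2$ nodes, and the other nodes stay isolated. Choose colorings $y^1,\dots,y^K$, a path $x$, and an index $i\in\{1,\dots,K\}$, all uniformly and independently. Let $G_j$ contain $Q_{y^1},\dots,Q_{y^j}$ in the first $j$ copies and no other edges. Let $H$ be $G_{i-1}$ together with $P_x$ in copy $i$.

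Then $H$ is a yes-instance and $G_i$ is a no-instance. The algorithm is correct on both with probability at least $1/3$. Fix a tree for which this holds. Let $\Pi(G)\in\{0,\dots,2^\tau-1\}$ be the leaf reached on $G$, read as a binary number whose most significant bit is the first branch, with $1$ standing for a positive output. Then
\begin{equation}\label{eq:differ}
\Pr[\Pi(H)\ne\Pi(G_i)]\ge1/3 .
\end{equation}

We show that one network computes $\Pi$. Call a leaf \emph{feasible} if the output is positive at every node where the route to that leaf takes branch $1$. The leaf actually reached is feasible. No larger leaf is feasible, as one sees at the node where the two routes part. So $\Pi$ is the largest feasible leaf. Run all networks of the tree in parallel. For each leaf add a local gate, of fan-in at most $\tau$, that outputs the number of the leaf if it is feasible and $0$ otherwise. Then take the maximum by a tree of local gates. The resulting network has memory $n^\delta$, budget $M^3$, and at most $r+r_0$ rounds, where $r_0$ depends only on $\delta$. In particular $\Pi$ is nondecreasing.

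Put $d=\lceil6\log M/(\gamma\log m)\rceil$ and suppose that $2^{17d(r+r_0)}\le k$. Condition on $i$ and on $y^1,\dots,y^{i-1}$. The edges outside copy $i$ become constants, and Proposition~\ref{prop:core} gives $\Pr[\Pi(H)>\Pi(G_i)]\le1/8$ for large $n$. On the other hand, $\Pi(H)<\Pi(G_i)$ implies $\Pi(G_{i-1})<\Pi(G_i)$. Along the chain $G_0\subseteq\dots\subseteq G_K$, this happens for fewer than $2^\tau=K/8$ indices. So $\Pr[\Pi(H)\neq\Pi(G_i)]\le1/4$, contrary to~\eqref{eq:differ}.

Therefore $17d(r+r_0)>\log k$. The theorem follows because $d=O(\log M/\log n)$ and $r+r_0=O(r)$.
\end{proof}

Standard reductions, similar to those in~\cite{NS}, carry the bound to other members of the directed class.

\begin{corollary}\label{cor:class}
Let $\delta,\nu>0$ be constants with $\delta+2\nu<2$. For each of the following problems, a randomized monotone algorithm with memory $n^\delta$, polynomial budget, and at most $\nu\log n$ phases of $r$ rounds has $r=\Omega(\log n)$, even with linear gates: strong connectivity, directed cycle detection, and deciding whether the $s$--$t$ distance, or the diameter, of an unweighted undirected graph is at most a given value.
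\end{corollary}

\begin{proof}
We transform the directed layered graphs of the preceding proof, with $k=\lfloor n^c\rfloor$. Each transformation only adds fixed edges or forgets directions, so it changes only the sources of a network.

After adding the arc $(t,s)$, there is a directed cycle exactly when $s$ reaches $t$. After adding the arcs $(t,v)$ and $(v,s)$ for all $v$, the graph is strongly connected exactly when $s$ reaches $t$. If directions are forgotten, the $s$--$t$ distance is $k+1$ when $s$ reaches $t$ and is larger otherwise, because a path of length $k+1$ must advance one layer at every step.

For the diameter, forget directions and use $O(k)$ of the isolated nodes as follows. Add a path $u_0,\dots,u_{k+1}$, and join $u_j$ to every node of layer $j$. Attach a pendant path of length $k+3$ to each of $s$ and $t$. Join all remaining isolated nodes to $u_1$. Regarding $u_j$ as part of layer $j$, we see that no new $s$--$t$ path has length $k+1$. Any two nodes outside the pendant paths are within distance $k+3$. Hence the diameter is $2(k+3)$ plus the $s$--$t$ distance. It is at most $3k+7$ exactly when $s$ reaches $t$.
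\end{proof}

\subsection{Tightness}

\paragraph{The number of rounds.}
For every constant $\delta>0$, repeated squaring of the adjacency matrix solves both problems of Theorem~\ref{thm:main} in $O(\log n)$ rounds, with polynomial budget and local gates only. Savitch's construction~\cite{Sav} shows that the dependence on $M$ in part (a) is also right.

\begin{proposition}\label{prop:upper}
For $M\ge n^3$, a network with budget $M$ decides $st$-reachability in $O(1+\log^2n/\log M)$ rounds using only undirected $st$-connectivity gates.
\end{proposition}

\begin{proof}
An entry of the Boolean square of a matrix is an OR of $n$ ANDs of two entries. After $j$ squarings, an entry is therefore the $st$-connectivity of a series-parallel graph with $(2n)^j$ edges, each controlled by an original entry. One round of $n^2$ gates thus performs $j=\lfloor\log(M-2)/\log(2n)\rfloor$ squarings. Starting from the adjacency matrix with ones on the diagonal, $\lceil\log n\rceil$ squarings suffice.
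\end{proof}

\paragraph{The number of phases.}
Berkowitz's argument for slice functions~\cite{Ber} shows that logarithmically many phases already capture all algorithms.

\begin{proposition}\label{prop:general}
Let $\delta>0$ be a constant. Suppose that a graph property has an MPC algorithm, not necessarily monotone, with local memory $n^\delta$, polynomial total memory, and $r\le n^{O(1)}$ rounds. Then it has a monotone algorithm with memory $O(n^\delta\log n)$, polynomial budget, no linear gates, and $2\log n+O(1)$ phases of $O(r+1)$ rounds.
\end{proposition}

\begin{proof}
Fix the random bits, if any. Each bit produced by a machine depends on $O(n^\delta\log n)$ bits. Placing the input and delivering messages are sorting tasks, which have circuits of fan-in two, polynomial size, and logarithmic depth. As in~\cite{RVW}, such a circuit can be cut into $O(1)$ layers of gates of fan-in $n^\delta$. This gives a polynomial-size circuit of depth $O(r+1)$ with arbitrary Boolean gates of fan-in $O(n^\delta\log n)$. If every bit is carried together with its complement, each gate can be written as a monotone function of twice as many bits.

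It remains to supply the complements of the edge indicators. The first $\lceil\log(n^2+1)\rceil$ phases find the number $w$ of edges by binary search. An edge $e$ is then absent exactly when at least $w$ other edges are present. This is a monotone condition, and the last phase uses it as the complement of $e$. All sums needed take $O(1)$ rounds of local gates.
\end{proof}

Consequently, extending Theorem~\ref{thm:main}(b) to $2\log n+O(1)$ phases for some $\delta<1$ would give an unrestricted logarithmic lower bound for $st$-connectivity, and so separate $\L$ from $\NC^1$. For $\delta>1$ that extension is false, by the constant-round algorithm of~\cite{LMSV}.

\section{Open Problems}

Our no-instances have polynomially large degrees. It would be interesting to prove the separation for algorithms that must be correct, and must respect the memory bound, only on graphs of bounded degree. Such algorithms can route data in ways that a network of fixed fan-in does not directly capture.

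Minimum cut belongs to the undirected class of~\cite{NS} through a reduction that is not monotone. We do not know whether networks with linear gates and polynomial budget compute its value in $O(1)$ rounds, nor whether a minimum cut oracle helps with reachability.

Finally, the main question remains open for non-monotone reductions. An unconditional separation would imply $\L\ne\NL$. A more approachable goal is to find a restriction that admits graph contraction and linear sketching, and under which a connectivity oracle still saves only a constant factor.

\end{document}
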